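# Limits of Rule Translations for Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries to a Hybrid MKNF knowledge base can be answered by doubling its rules, adding a translation of its ontology into further rules, and running an engine for the well-founded semantics. Such translations are known for the OWL 2 profiles. We determine how far this method reaches when the translation is independent of the user's rules and data.

First, a constant-free first-order ontology has a finite function-free translation if and only if its entailed literals are definable in Datalog. Default negation does not even save a variable. Second, if a different ground translation may be chosen for each number $n$ of individuals, its least size is polynomially related to the monotone circuit complexity of the ontology. Third, for $\mathcal{SHI}$ TBoxes there is a decidable dichotomy: either one translation with five variables per rule works for all $n$, or translations need size $2^{n^{\Omega(1)}}$ for infinitely many $n$.

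The exponential case contains an $\mathcal{ALC}$ TBox that has polynomial data complexity and is consistent with all data. The same TBox has polynomial translations under the stable model semantics. No complexity-theoretic assumption is used.

## 1. Introduction

Hybrid MKNF knowledge bases [Motik and Rosati 2010] let an ontology and a set of non-monotonic rules use each other's conclusions. Under their well-founded semantics [Knorr et al. 2011], data complexity is polynomial whenever it is polynomial for the ontology alone.

Alferes, Knorr and Swift [2013] gave a query-driven procedure for this semantics, in which the ontology is consulted through an oracle. Their complexity bound assumes an oracle with polynomially many answers, and they point out that such oracles may be difficult to find. For $\mathcal{EL}^+$ they propose to translate the ontology into rules and add these to a doubled copy of the user's program, so that an ordinary tabling engine does all the work. They ask for extensions to other languages. This approach became the basis of the reasoner NoHR [Ivanov et al. 2013; Costa et al. 2015; Lopes et al. 2017].

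The known translations rest on rewritings into Datalog, but the target language is much stronger. Normal programs under the well-founded semantics express all of least fixpoint logic [Van Gelder 1993], and ground normal programs of polynomial size simulate every polynomial-time algorithm. One might therefore expect that every tractable ontology can be translated.

We show that this is false, and we characterize the ontologies that can. Throughout, ontologies are constant-free first-order sentences. A translation is a program that is added to the doubled user rules and does not depend on them or on the data.

1. An ontology has a finite function-free translation exactly if it has a Datalog rewriting, and the two need the same number of variables (Theorem 4.3).
2. The least size of a ground translation is polynomially related to the monotone circuit size of entailment (Theorem 5.2). One tractable $\mathcal{ALC}$ TBox needs size $2^{n^{\Omega(1)}}$ for $n$ individuals. Even infinite translations of it, such as those obtained from function symbols, leave ground residual programs of that size (Theorem 5.4).
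3. Every $\mathcal{SHI}$ TBox either has a five-variable translation or needs size $2^{n^{\Omega(1)}}$ for infinitely many $n$. It is decidable which case holds (Theorem 6.3).

### The gist of the approach

A translation cannot wait for its input to be complete, because the input may depend on its output. Suppose that the facts $X$ entail an atom $\alpha$, and that the user adds $\gamma\leftarrow\mathbf{not}\,\alpha$ for every ontology atom $\gamma$. These rules never fire, and the knowledge base has a two-valued model. The engine, however, cannot discard them before it has derived $\alpha$. So the translation must derive $\alpha$ from $X$ while all other inputs are undefined. Section 3 proves this, along with the analogous statement for classical negation.

We then study programs whose inputs are either true or undefined. To refute an atom, such a program must refute all rule instances for it, including those that use an individual about which nothing is known. These instances turn out to be the hardest to refute, so the others can be ignored. Unfounded sets then involve boundedly many individuals and can be detected by Datalog rules (Section 4).

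For ground programs the same evaluation is a monotone circuit, which makes known circuit lower bounds applicable (Sections 5 and 6).

## 2. Preliminaries

### 2.1 Normal Programs

Let $\Lambda$ be a ground normal program, possibly infinite, and let $J$ be a set of literals $a$ and $\mathbf{not}\,a$. A literal is *false in* $J$ if its complement belongs to $J$. A set $U$ of atoms is *unfounded* w.r.t. $J$ if every rule with head in $U$ has a body literal that is false in $J$ or a positive body atom in $U$. We call $J$ *closed* if it contains

- **(W1)** the head of every rule whose body is contained in $J$, and
- **(W2)** $\mathbf{not}\,a$ for every $a$ in a set that is unfounded w.r.t. $J$.

The well-founded model $\mathrm{WF}(\Lambda)$ is the least closed set. It is reached by iterating (W1) and (W2), and it is consistent [Van Gelder et al. 1991]. Equivalently, let $G(S)$ be the least model of the reduct of $\Lambda$ by $S$. Then the true atoms form the least fixpoint $T$ of $G^2$, and the non-false atoms form $G(T)$ [Van Gelder 1993].

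The *size* of a program is its number of atom occurrences. The *width* of a function-free program is the largest arity of a predicate or number of variables in a rule. A *Datalog* program is a finite, function-free, positive program.

Variables range over a given finite set of individuals and over the program's own constants. Such constants can be *absorbed*: substitute them for variables in all ways, and make them part of the predicate names. This does not increase the width.

### 2.2 Hybrid MKNF Knowledge Bases

An *ontology* $\mathcal O$ is a satisfiable first-order sentence over a finite relational signature $\Sigma$, without constants. Assertions are supplied as facts of the program. Equality, if needed, is an ordinary predicate with congruence axioms.

For a finite nonempty set $\Delta$ of individuals, $\mathrm{At}(\Delta)$ is the set of ground $\Sigma$-atoms, called *DL-atoms*. An *ABox* is a set $X\subseteq\mathrm{At}(\Delta)$. A set of atoms is *consistent* if it is satisfiable together with $\mathcal O$. We write $\mathrm{Cn}(X)$ for the set of DL-atoms entailed by $\mathcal O\cup X$. Since $\mathcal O$ has no constants, entailments are preserved by arbitrary maps between sets of individuals.

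A *knowledge base over* $\Delta$ is a pair $(\mathcal O,\mathcal P)$, where $\mathcal P$ is a finite ground normal program over $\mathrm{At}(\Delta)$ and further, non-DL atoms. Let $\mathsf{KA}$ consist of $\mathrm{At}(\Delta)$ and the atoms of $\mathcal P$. For $S\subseteq \mathsf{KA}$:

- $\Gamma(S)$ is the least subset of $\mathsf{KA}$ closed under the reduct of $\mathcal P$ by $S$ and under entailment modulo $\mathcal O$.
- $\Gamma'(S)$ is defined in the same way, after also deleting each rule whose head $H$ satisfies $\mathcal O\cup S\models\neg H$.

Both operators are antitone. The true and the non-false atoms are, respectively,
$$\mathbf P=\mathrm{lfp}(\Gamma\circ\Gamma'),\qquad \mathbf N=\Gamma'(\mathbf P).$$
These are the sets $\mathbf P_\omega$ and $\mathbf N_\omega$ of Alferes et al. [2013], with all DL-atoms over $\Delta$ taken into account.

We call the knowledge base *admissible* if $\mathbf P$ and $\mathbf N$ are both consistent, and *total* if moreover $\mathbf P=\mathbf N$. We work with this fixpoint semantics throughout. For its relation to three-valued MKNF models, see Liu and You [2017].

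### 2.3 Translations

The *doubled program* $\mathcal P^d$ uses a copy $a^d$ of each atom $a$. It also uses, for each DL-atom $\alpha$, a marker $\bar\alpha$ that stands for $\neg\alpha$. Each rule $H\leftarrow \vec A,\mathbf{not}\,\vec B$ is replaced by
$$H\leftarrow \vec A,\ \mathbf{not}\,\vec B^{\,d}\qquad\text{and}\qquad H^d\leftarrow \vec A^{\,d},\ \mathbf{not}\,\vec B,\ \mathbf{not}\,\bar H,$$
where the last literal is present only if $H$ is a DL-atom. The atoms $\alpha,\alpha^d,\bar\alpha$ count as atoms of every doubled program and every translation.

**Definition 2.1.** A ground normal program $\Pi$ is a *translation of $\mathcal O$ over $\Delta$* if the following holds for every admissible $(\mathcal O,\mathcal P)$ over $\Delta$ whose non-DL atoms and their copies do not occur in $\Pi$. With $W=\mathrm{WF}(\Pi\cup\mathcal P^d)$, for all $a\in\mathsf{KA}$ and $\alpha\in\mathrm{At}(\Delta)$:

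- **(T1)** $a\in W$ iff $a\in\mathbf P$;
- **(T2)** $\mathbf{not}\,a^d\in W$ iff $a\notin\mathbf N$;
- **(T3)** $\bar\alpha\in W$ iff $\mathcal O\cup\mathbf P\models\neg\alpha$.

It is a *weak* translation if this holds for all total knowledge bases. A *uniform* (weak) translation is a finite function-free program whose instantiation over every $\Delta$ is a (weak) translation.

The three conditions correspond to the three kinds of query in Alferes et al. [2013]. A translation may use auxiliary atoms, arbitrary negation, and DL-atoms in rule heads.

**Example 2.2.** For the ontology $A\sqsubseteq C$ over a signature that also contains $B$, consider the rules
$$C(x)\leftarrow A(x),B(x)\qquad C(x)\leftarrow A(x),\mathbf{not}\,B(x)$$
together with their copies on the doubled predicates. They compute the right answers for every ABox. Now let $\mathcal P$ consist of the fact $A(a)$ and the rule $B(a)\leftarrow\mathbf{not}\,C(a)$. This knowledge base is total and $C(a)\in\mathbf P$, but the combined program leaves $C(a)$ undefined. So the rules are not even a weak translation.

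**Definition 2.3.** A ground positive program $D$ without DL-atoms in heads is a *rewriting of $\mathcal O$ over $\Delta$* if, for all ABoxes $X$ and DL-atoms $\alpha$, the program $D\cup X$ derives $\alpha^+$ iff $\mathcal O\cup X\models\alpha$, and derives $\alpha^-$ iff $\mathcal O\cup X\models\neg\alpha$. A *Datalog rewriting* is a Datalog program whose instantiation over every $\Delta$ is a rewriting.

## 3. Translations and Open Evaluation

We start with the expected direction, from rewritings to translations.

**Lemma 3.1.** *Let $D$ be a rewriting over $\Delta$, and let $D^d$ be its copy with every atom $a$ replaced by $a^d$. Then*
$$\Pi=D\cup D^d\cup\{\alpha\leftarrow\alpha^+,\ \ \bar\alpha\leftarrow\alpha^-,\ \ \alpha^d\leftarrow(\alpha^+)^d\mid\alpha\in\mathrm{At}(\Delta)\}$$
*is a translation over $\Delta$.*

*Proof.* Let $(\mathcal O,\mathcal P)$ be admissible. Define $\tilde\Gamma$ and $\tilde\Gamma'$ like $\Gamma$ and $\Gamma'$, except that entailment only adds DL-atoms and only deletes rules with DL-heads.

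A consistent set entails no new non-DL atom and no negated one. Hence $\tilde\Gamma(S)\subseteq\Gamma(S)$, with equality if either side is consistent. For consistent $S$, the same holds for $\tilde\Gamma'(S)$ and $\Gamma'(S)$.

Split the atoms of $\Pi\cup\mathcal P^d$ into the copies $a^d$ and the rest. Each rule has its head and positive body in one part and its negative body in the other, so $G$ alternates between the parts.

- Applied to a set of copies whose originals in $\mathsf{KA}$ form $S$, it yields $S'=\tilde\Gamma(S)$, the atoms that $D$ derives from $S'$, and the markers of the DL-atoms refuted by $\mathcal O\cup S'$.
- Applied to this result, it yields the copy of $\tilde\Gamma'(S')$ and the atoms that $D^d$ derives from it.

Thus (T1)–(T3) hold with $\tilde{\mathbf P}=\mathrm{lfp}(\tilde\Gamma\circ\tilde\Gamma')$ and $\tilde\Gamma'(\tilde{\mathbf P})$ in place of $\mathbf P$ and $\mathbf N$.

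By admissibility, $\tilde\Gamma'(\mathbf P)=\mathbf N$ and $\tilde\Gamma(\mathbf N)=\mathbf P$. So $\tilde{\mathbf P}\subseteq\mathbf P$, and $\tilde{\mathbf P}$ is consistent. It follows that
$$\Gamma(\Gamma'(\tilde{\mathbf P}))\subseteq\Gamma(\tilde\Gamma'(\tilde{\mathbf P}))=\tilde\Gamma(\tilde\Gamma'(\tilde{\mathbf P}))=\tilde{\mathbf P},$$
and therefore $\mathbf P\subseteq\tilde{\mathbf P}$. ∎

For the converse we evaluate programs on inputs that may be true but are never false.

**Definition 3.2.** An *open program* $\Lambda$ is a ground normal program with designated *input atoms* that occur in no head. Its *open evaluation* $\mathrm{OW}(\Lambda,X)$ on a set $X$ of input atoms is the least set of literals that contains $X$, satisfies (W1), and satisfies (W2) for unfounded sets without input atoms.

Clearly $\mathrm{OW}(\Lambda,X)$ is monotone in $X$. For a program $\Pi$ over $\Delta$, take new input atoms $e_\gamma$ and put
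$$\Pi^\circ=\Pi\cup\{\gamma\leftarrow e_\gamma,\ \ \gamma^d\leftarrow e_\gamma,\mathbf{not}\,\bar\gamma\mid\gamma\in\mathrm{At}(\Delta)\},$$
$$W(X)=\mathrm{OW}(\Pi^\circ,\{e_\gamma\mid\gamma\in X\}).$$
Suppose that no input atom is false in $J$. Then a set without input atoms is unfounded for $\Pi^\circ$ w.r.t. $J$ exactly if

> **(∗)** it is unfounded for $\Pi$, contains no DL-atom $\gamma$, and contains $\gamma^d$ only if $\bar\gamma\in J$.

The next lemma shows that two-valued knowledge bases already force a translation to work under open evaluation.

**Lemma 3.3.** *Let $\Pi$ be a weak translation over $\Delta$, $X$ an ABox, and $\alpha$ a DL-atom.*

1. *If $X$ is consistent, then $\mathcal O\cup X\models\alpha$ iff $\alpha\in W(X)$ or $\alpha^d\in W(X)$.*
2. *If $X$ is consistent, then $\mathcal O\cup X\models\neg\alpha$ iff $\bar\alpha\in W(X)$.*
3. *$X$ is inconsistent iff $\bar\gamma\in W(X)$ for some $\gamma\in X$.*

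*Proof.* Let $X$ be consistent, and let $J$ be $W(X)$ without its input atoms. Note that $J$ satisfies (W1) for $\Pi\cup X^d$. By (∗), $\mathbf{not}\,\alpha\notin J$.

*Soundness in 1 and 2.* The knowledge base with the facts $X$ is total, with $\mathbf P=\mathrm{Cn}(X)$. Put $W_0=\mathrm{WF}(\Pi\cup X^d)$. A set satisfying (∗) w.r.t. $W_0$ is unfounded for $\Pi\cup X^d$. Hence $W_0\cup\{e_\gamma\mid\gamma\in X\}$ meets the conditions of Definition 3.2, and $J\subseteq W_0$. The implications from right to left now follow from (T1)–(T3) and the consistency of $W_0$.

*Completeness in 1.* Suppose that $\alpha\in\mathrm{Cn}(X)$ but $\alpha,\alpha^d\notin J$. By (T2) and $J\subseteq W_0$, also $\mathbf{not}\,\alpha^d\notin J$. So $J$ has no literal on $\alpha$ or $\alpha^d$. Consider
$$\mathcal P=X\cup\{\gamma\leftarrow\mathbf{not}\,\alpha\mid\gamma\in\mathrm{At}(\Delta)\}.$$
Every value of $\Gamma$ contains $\mathrm{Cn}(X)$, and both $\Gamma$ and $\Gamma'$ fix $\mathrm{Cn}(X)$. So this knowledge base is total, with $\mathbf P=\mathrm{Cn}(X)$.

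Doubling the new rules gives $\gamma\leftarrow\mathbf{not}\,\alpha^d$ and $\gamma^d\leftarrow\mathbf{not}\,\alpha,\mathbf{not}\,\bar\gamma$. None of these bodies is contained in $J$, and only the marker literals can be false in $J$. Therefore every set that is unfounded for $\Pi\cup\mathcal P^d$ w.r.t. $J$ satisfies (∗), and $J$ is closed for $\Pi\cup\mathcal P^d$. Thus $\alpha\notin\mathrm{WF}(\Pi\cup\mathcal P^d)$, contradicting (T1).

*Completeness in 2.* Suppose that $\mathcal O\cup X\models\neg\alpha$ but $\bar\alpha\notin J$. By soundness, $\alpha,\alpha^d\notin J$, and by (∗), $\mathbf{not}\,\alpha^d\notin J$. With a new atom $b$, consider
$$\mathcal P=X\cup\{\alpha\leftarrow\mathbf{not}\,b,\ \ b\leftarrow\mathbf{not}\,\alpha\}\cup\{\gamma\leftarrow\alpha\mid\gamma\in\mathrm{At}(\Delta)\}.$$
Let $C=\mathrm{Cn}(X)\cup\{b\}$. We have $\Gamma'(\mathrm{Cn}(X))=C$, because the rules for $\alpha$ are deleted. Both $\Gamma$ and $\Gamma'$ fix $C$. As $\mathrm{Cn}(X)\subseteq\mathbf P$, the knowledge base is total with $\mathbf P=C$.

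The set $J$ has no literal on $\alpha,\alpha^d,b,b^d$, so no doubled new rule has its body in $J$. Each of these four atoms has a rule without positive body atoms and without false literals. Hence none of them lies in a set $U$ that is unfounded for $\Pi\cup\mathcal P^d$ w.r.t. $J$. The rules $\gamma\leftarrow\alpha$ and $\gamma^d\leftarrow\alpha^d,\mathbf{not}\,\bar\gamma$ then force $U$ to satisfy (∗). Again $J$ is closed, which contradicts (T3).

*Part 3.* For consistent $X$, no such $\gamma$ exists, by part 2. Otherwise take a maximal consistent $X'\subseteq X$ and some $\gamma\in X\setminus X'$. Then $\bar\gamma\in W(X')\subseteq W(X)$. ∎

## 4. Eliminating Negation from Uniform Translations

We need one invariance property of open evaluation. Call a map $h$ from the atoms of an open program $\Lambda$ to those of $\Lambda'$ a *covering* if

- $a$ is an input atom iff $h(a)$ is;
- $h$ maps rules of $\Lambda$ to rules of $\Lambda'$; and
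- for every atom $a$, each rule of $\Lambda'$ with head $h(a)$ is the image of a rule with head $a$.

**Lemma 4.1.** *For a covering $h$, we have $\mathrm{OW}(\Lambda,h^{-1}X')=h^{-1}\mathrm{OW}(\Lambda',X')$.*

*Proof.* It suffices to show that one step of the iteration commutes with $h^{-1}$. Let $J=h^{-1}J'$. By the last two conditions, $a$ heads a rule with body in $J$ iff $h(a)$ heads a rule with body in $J'$. If $U$ is unfounded w.r.t. $J$, then $h(U)$ is unfounded w.r.t. $J'$, by the third condition. If $U'$ is unfounded w.r.t. $J'$, then $h^{-1}U'$ is unfounded w.r.t. $J$, by the second. ∎

A program can define equality by a fact $\mathit{eq}(x,x)$ and then negate it. To neutralize such tests, we evaluate it on several copies of each individual. We also add an individual $\star$ about which nothing is known. Put
$$\Delta^\star=\Delta\cup\{\star\},\qquad\Delta^\sharp=\Delta^\star\times\{1,\dots,k\},$$
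and let $\pi:\Delta^\sharp\to\Delta^\star$ be the projection. For a set $X$ of atoms over $\Delta$, let $X^\sharp=\pi^{-1}X$. We write $\Lambda_E$ for the instantiation of $\Lambda$ over $E$.

**Proposition 4.2.** *Let $\Lambda$ be a finite, function-free, constant-free normal program of width at most $k$, where $k\ge1$, with designated input predicates that occur in no head. One can compute a Datalog program of width at most $k$, with the constant $\star$, that derives from any set $X$ of input atoms over $\Delta$ exactly the atoms in $\pi(\mathrm{OW}(\Lambda_{\Delta^\sharp},X^\sharp))$, under new predicate names.*

*Proof.* *Step 1: removing repeated variables.* For an atom $a=p(\vec t\,)$, let $\rho(a)=p_\theta(\vec s\,)$. Here $\theta$ is the equality pattern of $\vec t$, and $\vec s$ lists the distinct terms of $\vec t$ in order of first occurrence. Conversely, any atom $p_\theta(\vec s\,)$ *expands* to a $p$-atom by repeating arguments as $\theta$ prescribes.

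Let $\tilde\Lambda$ consist of all rules $\rho(r)$, where $r$ arises from a rule of $\Lambda$ by identifying variables in any way. No head of $\tilde\Lambda$ repeats a variable. Its input predicates are the $p_\theta$ with $p$ an input predicate. Let $\tilde X$ be the set of atoms that expand to members of $X$, and put
$$V=\mathrm{OW}(\tilde\Lambda_{\Delta^\star},\tilde X).$$

The map $h=\pi\circ\rho$ is a covering from $\Lambda_{\Delta^\sharp}$ onto $\tilde\Lambda_{\Delta^\star}$. Indeed, each ground rule of $\Lambda$ is an injective instance of some $r$ as above, so its image is an instance of $\rho(r)$. Conversely, take an instance of $\rho(r)$ with head $h(a)$. Give the head variables of $r$ the values they have in $a$, and give the other variables distinct unused copies of their values. This is possible because $r$ has at most $k$ variables.

Since $h^{-1}\tilde X=X^\sharp$, Lemma 4.1 shows that the atoms to be computed are the expansions of the atoms in $V$. Datalog rules convert $X$ into $\tilde X$ and perform expansions. It remains to compute $V$.

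*Step 2: specialization.* A *specialization* of a literal replaces some occurrences of $\star$, independently of each other, by elements of $\Delta$. We claim that $V$ is closed under specialization.

Since heads repeat no variables, every surjection between sets of individuals induces a covering between the instantiations of $\tilde\Lambda$. Let $\ell'$ specialize $\ell\in V$. Replace the affected occurrences of $\star$ in $\ell$ by distinct new individuals, obtaining a literal $\ell''$ over a larger set $E$. There are surjections $g,g':E\to\Delta^\star$ that fix $\Delta^\star$ and satisfy $g(\ell'')=\ell$ and $g'(\ell'')=\ell'$.

As $\star$ does not occur in $\tilde X$, we have $g^{-1}\tilde X=\tilde X\subseteq g'^{-1}\tilde X$. By Lemma 4.1 and monotonicity,
$$\ell''\in\mathrm{OW}(\tilde\Lambda_E,g^{-1}\tilde X)\subseteq\mathrm{OW}(\tilde\Lambda_E,g'^{-1}\tilde X)=g'^{-1}V.$$
Hence $\ell'\in V$.

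*Step 3: local unfounded sets.* Let $a$ be an atom and $r$ a rule of $\tilde\Lambda$ for its predicate. Write $r[a]$ for the instance of $r$ with head $a$ in which every variable outside the head is replaced by $\star$. Call a set $U$ of non-input atoms *locally unfounded* w.r.t. $J$ if each $r[a]$ with $a\in U$ has a body literal false in $J$ or a positive body atom in $U$.

Regard each $\mathbf{not}\,p$ as a new predicate. Let $D$ consist of the rules of $\tilde\Lambda$, now read as positive rules, and all rules
$$\mathbf{not}\,p(\vec x)\leftarrow J\tag{1}$$
of the following kind: $\vec x$ is a tuple of distinct variables, $J$ is a set of literals over $\vec x$ and $\star$, and $p(\vec x)$ belongs to a set of atoms over $\vec x$ and $\star$ that is locally unfounded w.r.t. $J$. The program $D$ is finite, computable, and of width at most $k$. Let $V'$ be the least model of $D\cup\tilde X$ over $\Delta^\star$. We show that $V'=V$.

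For $V\subseteq V'$, we only need to check (W2) for $V'$. Let $a=p(\vec c\,)$ lie in a set $U$ of non-input atoms that is unfounded w.r.t. $V'$. Let $\sigma$ map $\vec x$ to $\vec c$ and fix $\star$. Since $\sigma(r[b])=r[\sigma b]$, the set $\sigma^{-1}U$ is locally unfounded w.r.t. $J=\sigma^{-1}V'$. The corresponding rule (1) derives $\mathbf{not}\,a$.

For $V'\subseteq V$, we only need to check that $V$ satisfies the rules (1). Take such a rule, with witness $U$, and a substitution $\sigma$ with $\sigma J\subseteq V$. Then $\sigma U$ is locally unfounded w.r.t. $V$. Let $U'$ be the set of all specializations of members of $\sigma U$.

Consider a ground instance of a rule $r$ whose head specializes some $a\in\sigma U$. Each variable either has the same value as in $r[a]$, or has the value $\star$ in $r[a]$. So each body literal specializes the corresponding literal of $r[a]$. By Step 2, the instance has a literal false in $V$ or a positive body atom in $U'$. Hence $U'$ is unfounded w.r.t. $V$, and $\mathbf{not}\,\sigma p(\vec x)\in V$. ∎

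**Theorem 4.3.** *Let $\mathcal O$ be an ontology, and let $k\ge1$ be at least the arity of each predicate in $\Sigma$. The following are equivalent.*

1. *$\mathcal O$ has a uniform translation of width at most $k$.*
2. *$\mathcal O$ has a uniform weak translation of width at most $k$.*
3. *$\mathcal O$ has a Datalog rewriting of width at most $k$.*

*Proof.* Lemma 3.1 gives 3 ⇒ 1, and 1 ⇒ 2 is trivial.

Let $\Pi$ be as in 2, with its constants absorbed. Then $\Pi^\circ$ is also the instantiation of a program of width at most $k$. By Proposition 4.2, a Datalog program of that width computes from $X$ the set $Z$ of atoms in $\pi(W(X^\sharp))$, where $W$ is taken over $\Delta^\sharp$.

The map $a\mapsto(a,1)$ sends $X$ into $X^\sharp$. In the other direction, $\pi$ sends $X^\sharp$ onto $X$, and $\star$ may then be sent to any individual. Hence $X$ is consistent iff $X^\sharp$ is. Likewise, $\mathcal O\cup X$ entails a classical literal over $\Delta$ iff $\mathcal O\cup X^\sharp$ entails one of its preimages under $\pi$. Lemma 3.3, applied over $\Delta^\sharp$, now gives the following.

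- $X$ is inconsistent iff $\bar\gamma\in Z$ for some $\gamma\in X$.
- $\mathcal O\cup X\models\alpha$ iff $\alpha\in Z$, or $\alpha^d\in Z$, or $X$ is inconsistent.
- $\mathcal O\cup X\models\neg\alpha$ iff $\bar\alpha\in Z$ or $X$ is inconsistent.

These conditions are expressed by Datalog rules of width at most $k$. Absorbing $\star$ yields a Datalog rewriting. ∎

## 5. The Size of Ground Translations

We now allow a separate translation for each number of individuals. This covers built-in orders, bounded arithmetic, and any preprocessing of the ontology.

### 5.1 Monotone Circuits

Circuits have fan-in two, and their inputs count as gates.

**Lemma 5.1.** *For an open program $\Lambda$ of size $s$, the map $X\mapsto\mathrm{OW}(\Lambda,X)$ is computed by a monotone circuit of size $O(s^3)$.*

*Proof.* Represent a set $J$ by one wire per literal. The iteration ends after at most $2s$ steps, and (W1) costs $O(s)$ gates per step.

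For (W2), start with the set of all non-input atoms. Repeatedly retain those atoms all of whose rules have a literal false in $J$ or a retained positive body atom. After $s$ rounds, this gives the greatest unfounded set without input atoms. Each round is monotone in $J$ and in the retained set, and costs $O(s)$ gates. ∎

For $|\Delta|=n$, let $\tau(n)$ and $\tau_w(n)$ be the least sizes of a translation and of a weak translation. Let $\mu(n)$ be the least size of a monotone circuit that computes, from the characteristic vector of an ABox $X$, which literals $\alpha$ and $\neg\alpha$ are entailed by $\mathcal O\cup X$.

**Theorem 5.2.** *For every ontology,*
$$\tau_w(n)\le\tau(n)=O(\mu(n))\qquad\text{and}\qquad\mu(n)=O\big((\tau_w(n)+|\mathrm{At}(\Delta)|)^3\big).$$

*Proof.* Writing the gates of a monotone circuit as positive rules gives a rewriting of linear size, to which Lemma 3.1 applies. Conversely, apply Lemma 5.1 to $\Pi^\circ$, and read off the entailments by Lemma 3.3. ∎

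### 5.2 A Tractable Ontology without Small Translations

**Example 5.3.** The $\mathcal{ALC}$ TBox $\mathcal O_\oplus$ has the axioms
$$\exists r_i.V\sqsubseteq A_i,\qquad A_i\sqsubseteq\forall r_i.V\qquad(1\le i\le4),\qquad\top\sqsubseteq\mathrm{Even}(A_1,A_2,A_3,A_4).$$
The last concept is the Boolean combination saying that an even number of the $A_i$ hold.

An ABox $X$ determines a linear system over $\mathbb F_2$ whose unknowns are the concept atoms. It has the equation $\sum_iA_i(a)=0$ for each individual $a$, the equation $A_i(a)=V(b)$ for each $r_i(a,b)\in X$, and the equation $\gamma=1$ for each concept atom $\gamma\in X$. Every model of $\mathcal O_\oplus\cup X$ gives a solution, and every solution gives a model whose roles are those of $X$.

The all-ones vector is a solution, so every ABox is consistent and no negated atom is ever entailed. A role atom is entailed only if it is in $X$. A concept atom $\gamma$ is entailed iff adding $\gamma=0$ makes the system unsolvable. Hence entailment is decidable in polynomial time, and $\mathbf P$ and $\mathbf N$ are computable in polynomial time.

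We use the following theorem of Göös et al. [2019]. Let $\mathrm{3XOR}_m$ have one input bit for each equation $v_i+v_j+v_l=b$ over $\mathbb F_2$ in $m$ unknowns, and let it output 1 iff the selected system is unsolvable. Then monotone circuits for $\mathrm{3XOR}_m$ have size $2^{m^{\Omega(1)}}$.

An infinite translation might still be usable if each query needed only a small part of it. We therefore also consider the *ground residual program* of an undefined atom $\alpha$. It is obtained in three steps, using the well-founded model:

1. delete all rules whose head is true or false, or that have a false body literal;
2. delete all true body literals;
3. keep only the rules whose head is reachable from $\alpha$ through the remaining rules.

**Theorem 5.4.** *There is an $\varepsilon>0$ such that the following holds for $\mathcal O_\oplus$ whenever $n=|\Delta|$ is sufficiently large.*

1. *Every weak translation over $\Delta$ has size at least $2^{n^\varepsilon}$.*
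2. *There are a program $\mathcal P_0$ of size $O(n^2)$ and a DL-atom $\alpha$ with the following property. For every translation $\Pi$ over $\Delta$, finite or infinite, $\alpha$ is undefined in $\Pi\cup\mathcal P_0^d$ and its ground residual program has size at least $2^{n^\varepsilon}$.*

*Proof.* Choose $m=\Theta(n^{1/3})$ so that $\Delta$ contains distinct individuals $v_1,\dots,v_m,o_0,o_1$ and one further individual $c$ for each equation $v_i+v_j+v_l=b$. Encode a system by the ABox that contains

- the fact $V(o_0)$;
- the facts $r_1(c,v_i),r_2(c,v_j),r_3(c,v_l)$ for every possible equation; and
- the fact $r_4(c,o_b)$ for every selected equation.

Put $w(a)=1+V(a)$. A selected equation imposes $w(v_i)+w(v_j)+w(v_l)=w(o_b)$. An unselected one imposes nothing on $w$, since $A_4(c)$ is then free. As $w(o_0)=0$, the atom $\alpha=V(o_1)$ is entailed iff the system is unsolvable. So monotone circuits for the entailment of $\alpha$ have size $2^{n^{\Omega(1)}}$, and part 1 follows from Theorem 5.2.

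For part 2, take a non-DL atom $u$ and let
$$\mathcal P_0=\{u\leftarrow\mathbf{not}\,u\}\cup\{\gamma\leftarrow\mathbf{not}\,u\mid\gamma\in\mathrm{At}(\Delta)\}.$$
Each $(\mathcal O_\oplus,\mathcal P_0\cup X)$ is admissible and has $\mathbf P=\mathrm{Cn}(X)$.

In $\Pi\cup\mathcal P_0^d\cup X^d$, the atoms $u$ and $u^d$ stay undefined. So the rules of $\mathcal P_0^d$ never fire, and they restrict the unfounded sets to those in (∗). The well-founded model is therefore $W(X)$ without its input atoms. In particular, $W(X)$ is consistent, and by (T1) it contains $\alpha$ iff $\alpha\in\mathrm{Cn}(X)$. Moreover, $\alpha$ is undefined in $W(\emptyset)$.

Let $R$ be the residual program of $\alpha$ in $\Pi^\circ$, formed with $W(\emptyset)$, and let $A$ be its set of atoms. It differs from the residual program in the statement only by having $e_\gamma$ in place of $\mathbf{not}\,u$ and $\mathbf{not}\,u^d$, and by lacking the rules for $u$ and $u^d$. Let $Q$ be the open evaluation of $R$ on the inputs $e_\gamma\in A$ with $\gamma\in X$. We claim that $Q$ is the restriction of $W(X)$ to $A$.

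Since $W(\emptyset)\subseteq W(X)$, the deleted literals are true in $W(X)$, and the deleted rules with heads in $A$ have a literal false in $W(X)$. So the restriction is closed for $R$, and $Q\subseteq W(X)$.

Conversely, let $J\subseteq W(X)$ consist of $Q$ and the literals of $W(X)$ on atoms outside $A$. We check that $J$ is closed for $\Pi^\circ$. Only conclusions about atoms in $A$ need attention.

- A rule with head in $A$ and body in $J$ has no literal false in $W(\emptyset)$. It therefore survives in $R$, and its head is in $Q$.
- Let $U$ be a set of non-input atoms that is unfounded w.r.t. $J$. In a surviving rule with head in $U\cap A$, the literal witnessing unfoundedness is false in $W(X)$, so it was not deleted. Hence $U\cap A$ is unfounded for $R$ w.r.t. $Q$.

This proves the claim. If $R$ has finite size $s$, Lemma 5.1 now gives a monotone circuit of size $O(s^3)$ for the entailment of $\alpha$, and part 2 follows. ∎

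Tabled evaluation reports an undefined query through conditional answers that form a residual program [Chen and Warren 1996]. By part 2, no evaluation that lists the ground residual program runs in polynomial time here, whatever translation is used.

### 5.3 Comparison with Stable Models

The two-valued MKNF models of $(\mathcal O,\mathcal P)$ correspond to the consistent sets $S$ with $S=\Gamma(S)$ [Motik and Rosati 2010]. For these, tractability does suffice.

**Proposition 5.5.** *Suppose that entailment of literals from ABoxes modulo $\mathcal O$ is decidable in polynomial time. Then for each $\Delta$ there is a ground normal program $\Pi$ of size polynomial in $|\Delta|$ with the following property. For every $\mathcal P$ over $\Delta$ that avoids the auxiliary atoms of $\Pi$, the restrictions to $\mathsf{KA}$ of the stable models of $\Pi\cup\mathcal P$ are exactly the consistent sets $S$ with $S=\Gamma(S)$.*

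*Proof.* For all DL-atoms $\alpha,\gamma$, take the rules
$$\mathit{in}_{\alpha\gamma}\leftarrow\mathbf{not}\,\mathit{out}_{\alpha\gamma},\qquad \mathit{out}_{\alpha\gamma}\leftarrow\mathbf{not}\,\mathit{in}_{\alpha\gamma},\qquad \mathit{got}_{\alpha\gamma}\leftarrow\mathit{out}_{\alpha\gamma},\qquad \mathit{got}_{\alpha\gamma}\leftarrow\gamma.$$
They guess a set $X_\alpha=\{\gamma\mid\mathit{in}_{\alpha\gamma}\}$ for each $\alpha$. Add the rule with head $\alpha$ whose body consists of $\mathit{ok}_\alpha$ and all $\mathit{got}_{\alpha\gamma}$.

Next add two acyclic programs that simulate Boolean circuits of polynomial size. The first derives $\mathit{ok}_\alpha$ iff $\mathcal O\cup X_\alpha\models\alpha$. The second derives $\mathit{bad}$ iff the set of true DL-atoms is inconsistent or not closed under $\mathrm{Cn}$. Finally, add $f\leftarrow\mathit{bad},\mathbf{not}\,f$.

By splitting [Lifschitz and Turner 1994], $S$ is the restriction of a stable model iff two conditions hold. First, $S$ is consistent and closed under entailment. Second, for some guess, $S$ is the least model of the reduct of $\mathcal P$ by $S$ together with the entailed rules among $\alpha\leftarrow X_\alpha$.

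These conditions give $S\subseteq\Gamma(S)$, since the added rules are sound, and $\Gamma(S)\subseteq S$, since $S$ is closed. Conversely, let $S=\Gamma(S)$ be consistent. If the iteration for $\Gamma(S)$ first obtains $\alpha$ by entailment, guess for $X_\alpha$ the DL-atoms obtained before it. Otherwise guess $\emptyset$. Then both conditions hold. ∎

So for $\mathcal O_\oplus$, translations for the stable model semantics have polynomial size, while those for the well-founded semantics have size $2^{n^{\Omega(1)}}$.

## 6. A Dichotomy for $\mathcal{SHI}$

$\mathcal{SHI}$ extends $\mathcal{ALC}$ by inverse roles, role hierarchies and transitive roles. We first reduce entailment to homomorphism problems, following Bienvenu et al. [2014].

**Lemma 6.1.** *From a satisfiable $\mathcal{SHI}$ TBox $\mathcal O$ one can compute a finite model $B$ such that, for every ABox $X$ and classical literal $\lambda$, we have $\mathcal O\cup X\models\lambda$ iff $B\models h(\lambda)$ for all homomorphisms $h:X\to B$.*

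*Proof.* Let $\mathcal I$ be a model of $\mathcal O\cup X$ that falsifies $\lambda$. Mark the at most two elements named in $\lambda$ by new singleton concepts $M_1,M_2$. Write concepts with $\neg,\sqcap,\exists$, and let $\mathcal C$ consist of the concept names, the subconcepts of $\mathcal O$, and $M_1,M_2$.

Identify elements that agree on all $C$ and $\exists r.C$, for $C\in\mathcal C$ and $r$ a role or inverse role. Interpret each role by its image, and close under the role axioms. Every resulting $r$-pair is the image of an $r$-pair, or is joined by a chain of images of $s$-pairs for a transitive subrole $s$ of $r$. In both cases, if the members of the second class satisfy $C\in\mathcal C$, then those of the first satisfy $\exists r.C$.

By induction on concepts, the quotient preserves all concepts in $\mathcal C$, so it is a model of $\mathcal O$. Taking $C=M_2$ shows that no new role atom connects the first marked element to the second. So $\lambda$ remains false.

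The size of the quotient has a computable bound that depends only on $\mathcal O$. Let $B$ be the disjoint union of all models within that bound, up to isomorphism. It is again a model of $\mathcal O$. ∎

A finite structure $C$ has *bounded width* if the class of finite structures with no homomorphism to $C$ is definable in Datalog. We use three published results, for structures with relations of arity at most two.

- **(F1)** Bounded width is decidable. If it holds, it is witnessed by $(2,3)$-consistency, and hence by a Datalog program of width three [Barto and Kozik 2014; Barto 2016; Feder and Vardi 1998].
- **(F2)** Let $F(Y,C)$ be the CNF with variables $z_{a,c}$ whose clauses say that each $a\in Y$ has exactly one value $c\in C$, and that no fact of $Y$ receives a forbidden tuple. If $C$ lacks bounded width, then there are $\delta>0$ and arbitrarily large $Y\not\to C$ such that resolution refutations of $F(Y,C)$ need clauses with at least $|Y|^\delta$ literals [Atserias and Ochremiak 2019].
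- **(F3)** Let $F$ be an unsatisfiable CNF with $\nu$ variables whose resolution refutations need clauses with $w$ literals, and let $m=\nu^d$ for a sufficiently large constant $d$. Consider the task of finding, for $x\in[m]^\nu$ and $y\in(\{0,1\}^m)^\nu$, a clause falsified by the assignment $(y_i[x_i])_i$. Every rectangle dag for this task has size $\nu^{\Omega(w)}$ [Garg et al. 2020].

A *rectangle dag* has out-degree at most two, and its nodes carry product sets of pairs $(x,y)$. The root carries all pairs, and each inner node's set is covered by those of its children. Each leaf has one answer that is valid throughout its set.

The next lemma combines (F2) and (F3) by the reduction from search problems to monotone functions that Garg et al. use.

**Lemma 6.2.** *If $C$ lacks bounded width, then for some $\varepsilon>0$ and infinitely many $n$, monotone circuits that decide whether an $n$-element structure has no homomorphism to $C$ have size at least $2^{n^\varepsilon}$.*

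*Proof.* Take $Y$ from (F2), and let $F=F(Y,C)$, $\nu=|Y||C|$ and $m=\nu^d$. We use structures on the set $Y\times[m]^C$, which has $n=|Y|^{O(1)}$ elements.

For $x\in[m]^\nu$, let $Y_x$ be the copy of $Y$ on the elements $(a,(x_{a,c})_{c\in C})$. It has no homomorphism to $C$.

For $y$, colour the element $(a,u)$ by $c$ if the vector $(y_{a,c'}[u_{c'}])_{c'\in C}$ has its only 1 at $c$, and by a fixed default colour if it is not a unit vector. Let $Z_y$ contain all facts whose colours form a fact of $C$. Then $Z_y\to C$.

Given a monotone circuit of size $s$, attach to each gate the pairs $(x,y)$ for which it outputs 1 on $Y_x$ and 0 on $Z_y$. These are product sets, the output gate carries all pairs, and each inner gate is covered by its two inputs.

An input gate with a nonempty set names a fact of $Y$ and fixes $x_{a,c}$ for its arguments $a$. Split its set according to the at most $2|C|$ bits of $y$ at these positions. On each nonempty part, the variables $z_{a,c}$ of those arguments have fixed values. Either one of their blocks is not a unit vector, or they describe a forbidden tuple. So a fixed clause of $F$ is falsified.

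This is a rectangle dag of size $O(s)$, and (F3) gives $s\ge 2^{\Omega(|Y|^\delta)}$. ∎

**Theorem 6.3.** *For every satisfiable $\mathcal{SHI}$ TBox $\mathcal O$, exactly one of the following holds, and it is decidable which.*

1. *$\mathcal O$ has a Datalog rewriting and a uniform translation of width at most five. In particular, $\tau(n)=O(n^5)$.*
2. *There is an $\varepsilon>0$ such that $\tau_w(n)\ge2^{n^\varepsilon}$ for infinitely many $n$.*

*Proof.* Take $B$ from Lemma 6.1. Let $L(\vec x)$ be $R(\vec x)$ or $\neg R(\vec x)$, for some $R\in\Sigma$. Preorder the tuples that falsify $L$ in $B$ by the existence of a homomorphism $(B,\vec b)\to(B,\vec b')$, and let $F_L$ contain one tuple from each maximal class. Then
$$\mathcal O\cup X\not\models L(\vec a)\quad\text{iff}\quad(X,\vec a)\to(B,\vec b)\text{ for some }\vec b\in F_L.\tag{2}$$
Let $B_{\vec b}$ be $B$ expanded by the unary relations $M_i=\{b_i\}$. By (F1), we can decide whether $B_{\vec b}$ has bounded width for all $L$ and all $\vec b\in F_L$.

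*Suppose that it does.* For each such $\vec b$, take a program of width three that detects the absence of a homomorphism to $B_{\vec b}$. Add the at most two variables $\vec x$ as parameters to its derived predicates and to the $M_i$, and add the facts $M_i(x_i,\vec x)$. The resulting program has width at most five and computes the tuples $\vec a$ with $(X,\vec a)\not\to(B,\vec b)$. By (2), the conjunction over $F_L$ defines the entailment of $L$. This is a Datalog rewriting, and Theorem 4.3 gives case 1.

*Suppose that some $B_{\vec b}$ with $\vec b\in F_L$ lacks bounded width.* Let $Y$ be an $n$-element structure in its signature, disjoint from $B$. Form the ABox $X$ that contains the facts of $B$ and all facts obtained from $\Sigma$-facts of $Y$ by replacing any number of arguments marked $M_i$ by $b_i$. We claim that $Y\not\to B_{\vec b}$ iff

- some element of $Y$ has marks $M_i$ and $M_j$ with $b_i\ne b_j$, or
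- $\mathcal O\cup X\models L(\vec b)$.

A homomorphism $Y\to B_{\vec b}$ excludes the first condition. Together with the identity on $B$, it maps $X$ to $B$, which excludes the second.

Conversely, assume that both conditions fail. By (2) there is a homomorphism $h:(X,\vec b)\to(B,\vec b')$ with $\vec b'\in F_L$. Its restriction to $B$ and the choice of $F_L$ give $\vec b'=\vec b$. Send the elements of $Y$ marked $M_i$ to $b_i$, and map the others by $h$. This is a homomorphism $Y\to B_{\vec b}$, which proves the claim.

Both $X$ and the first condition are computed from $Y$ by monotone circuits of size $O(n^2)$. So Lemma 6.2 bounds $\mu(n+|B|)$ from below, and Theorem 5.2 gives case 2. The two cases clearly exclude each other. ∎

## 7. Discussion and Conclusions

### 7.1 Related Work

That Datalog rewritings suffice is the idea behind the translations of Alferes et al. [2013] and of NoHR. Heymans et al. [2010] made it a general principle for dl-programs. Lemma 3.1 is a version of this idea. The new part of Theorem 4.3 is the converse.

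Feder and Vardi [2003] removed inequalities and negated input atoms from Datalog programs that define homomorphism-closed queries. Our use of several copies of each individual follows their approach. Their theorem does not extend to arbitrary negation: some homomorphism-closed queries are definable in least fixpoint logic, and hence under the well-founded semantics, but not in Datalog [Dawar and Kreutzer 2008]. Theorem 4.3 holds nevertheless, because a translation must remain correct inside recursion through negation.

Lutz and Wolter [2017] exhibited tractable $\mathcal{ALC}$ TBoxes that are not Datalog-rewritable. Cuenca Grau et al. [2013] used monotone circuits to exclude Datalog rewritings. Bienvenu et al. [2014] decided Datalog-rewritability of atomic queries by means of templates with marked elements, a technique we reuse in Section 6. None of these results excludes small translations with default negation.

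The closest precedents for Theorem 5.2 come from other areas. Bessiere et al. [2009] related the size of CNF decompositions of constraint propagators to monotone circuit size. Ikenmeyer et al. [2019] proved that hazard-free and monotone complexity coincide for monotone functions. Lemma 5.1 rests on the same observation about three-valued inputs. Lemma 3.3 supplies the link to Hybrid MKNF, since it shows that total knowledge bases already enforce such behaviour. The circuit lower bounds themselves are due to the authors cited in Sections 5 and 6. For Boolean templates, a monotone size dichotomy was given by Cavalar and Oliveira [2023].

### 7.2 Conclusions

Adding a fixed function-free program to the doubled rules works for exactly the Datalog-rewritable ontologies. For $\mathcal{SHI}$, allowing polynomial-size ground programs does not enlarge this class, and membership in it is decidable. Polynomial data complexity alone does not guarantee a translation.

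These results concern translations that are fixed before the user's rules are known and that leave those rules in doubled form. They do not apply to an external oracle that inspects the current state of an evaluation, or to a compiler that rewrites the rules and the ontology together. A polynomial procedure for an ontology such as $\mathcal O_\oplus$ must go beyond translations in some such way. It remains open whether the dichotomy of Theorem 6.3 extends to description logics with number restrictions.
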